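# A SHORT PROOF OF THE RELIABILITY BOUNDS FOR NONCONVEX SGD UNDER HEAVY-TAILED NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anonymous (2026) showed that unmodified SGD on a smooth nonconvex objective reaches average squared gradient norm $\mathcal O(\delta^{-1/\alpha}T^{-(\alpha-1)/\alpha})$ with probability $1-\delta$, even if the noise has only a bounded moment of order $\alpha\in(1,2]$. We give a shorter, self-contained proof with the same hypotheses and constants.

The proof follows one quantity: the amount by which the square root of the usual descent energy exceeds its initial value. Its $\alpha$-th moment grows by at most $2(L\sigma\gamma_t)^\alpha$ per step, and one application of Markov's inequality gives the theorem. No stopping time, union bound or external martingale inequality is needed. We also shorten the proof of the matching lower bound, using one fixed function on the real line and a telescoping sum.

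## 1 INTRODUCTION

Under bounded variance, nonconvex Stochastic Gradient Descent (SGD) is analyzed by taking expectations in a one-step inequality and summing (Ghadimi & Lan, 2013). Under heavy-tailed noise, the expectations in that argument can be infinite (Zhang et al., 2020). Anonymous (2026) nevertheless proved a high-probability rate, and showed that no deterministic learning rate schedule bounded by $1/L$ improves it. This paper shows that summing a one-step inequality is still enough to obtain that rate.

### 1.1 THE QUESTION OF A ONE-STEP ANALYSIS

**Where the Difficulty Lies.** The descent inequality contains one term that is linear in the noise and one that is quadratic. The coefficient of the linear term involves the gradient, which is not bounded in advance. The original proof therefore stops the process when the objective becomes large. It bounds the stopped linear terms with the von Bahr–Esseen martingale inequality and the quadratic terms with a second tail lemma. It then intersects the two good events and shows by contradiction that the process has not stopped early.

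Convergence bounds in expectation are also known, but applying Markov's inequality to them gives the factor $\delta^{-2/\alpha}$ instead of $\delta^{-1/\alpha}$ (see Section 2). This leads to the following question.

> Is there a single potential whose one-step moment recursion gives the sharp dependence on both the horizon and the failure probability?

**The Overshoot Is Such a Potential.** Let $R_t^2$ be the objective gap plus the accumulated squared gradients, suitably weighted. The descent inequality says that $R_{t+1}$ is at most the length of a vector of length $R_t$ after centered noise is added to it. By the triangle inequality, the overshoot $(R_t-R_0)_+$ has the same property. The overshoot starts at zero, so its moment bound contains only noise, and Markov's inequality puts no factor of $1/\delta$ on the initial gap.

Table 1: Ingredients of the two sets of proofs.

| Step | Anonymous (2026) | This paper |
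|---|---|---|
| Unbounded gradients | Stopping time, then a contradiction | No localization needed |
| Noise terms | Two tail lemmas, one citing a martingale inequality | One moment recursion, proved in place |
| Failure probability | Two Markov bounds and a union bound | One Markov bound |
| Hard objective | Two constructions, one of dimension growing with $T$ | One fixed function on $\mathbb R$ |
| Irregular schedules in the lower bound | Sliding windows and renewal blocks | One telescoping sum |

### 1.2 Contributions

- **A one-potential proof of the main theorem.** Appendix A proves Theorem 1 of Anonymous (2026) in full. The inequality it produces holds for every deterministic schedule with $\gamma_t\le 1/L$, whether or not the schedule is tuned to $\delta$.
- **A one-dimensional proof of the matching lower bound.** Appendix B proves their Theorem 2 with the constant $1/128$, for an objective that does not depend on $\alpha$, $T$, $\delta$ or the schedule.

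**Notation.** Norms are Euclidean, and $x_+:=\max\{x,0\}$. The starting point $\boldsymbol w^0$ is deterministic. We set $\Delta_0:=f(\boldsymbol w^0)-\min f$ and $\Delta:=\Delta_0+\frac12$.

## 2 Related Works

The elementary tools used here are classical. The descent computation is that of Ghadimi & Lan (2013). Our moment step combines the inequality of Clarkson (1936) with Jensen's inequality. It is the one-step argument behind the inequality of von Bahr & Esseen (1965), and we prove it where it is used. Studying a length through an auxiliary vector in another dimension is familiar from martingale theory; see Kallenberg & Sztencel (1991).

**Unmodified SGD with finite noise moments.** The closest work is Anonymous (2026), to which the rates in Theorems 1 and 2 and Corollary 1 are due. Fatkhullin et al. (2026) use the $\alpha$-th power of the distance to a minimizer as a potential for convex problems. For smooth nonconvex problems, their revised version bounds the $\alpha$-th moment of the gradient at a random iterate. Liu (2026, Theorem 4.1) bounds the moment of order $\alpha/2$ of the average squared gradient. Both nonconvex guarantees have the correct order in $T$, and Markov's inequality converts them into bounds on squared gradients with the factor $\delta^{-2/\alpha}$. We share with these works the use of fractional powers. The step that gives us $\delta^{-1/\alpha}$ is subtracting the initial value before taking the power. Wu (2026) also works with the objective gap plus accumulated squared gradients, using stopping and Fuk–Nagaev inequalities for noise moments of order above two.

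**Lower bounds for SGD.** Polynomial dependence on $1/\delta$ is shown by Jin et al. (2026) for constant learning rates under bounded variance, and by Fatkhullin et al. (2026) for non-increasing schedules under heavy tails. Anonymous (2026) covers arbitrary schedules in $(0,1/L]$. We keep two ideas from that proof: a start near a hilltop, timed to the schedule, and rare shocks whose probabilities make all shocks equally harmful. Our simplification replaces its block decomposition and its separate coordinate for each shock.

## 3 High-Probability Reliability from a Single Potential

### 3.1 Problem Formulation

To minimize $f:\mathbb R^d\to\mathbb R$, SGD iterates $\boldsymbol w^{t+1}=\boldsymbol w^t-\gamma_t\boldsymbol g^t$. Let $\mathcal F_t$ be the $\sigma$-field generated by $\boldsymbol g^0,\dots,\boldsymbol g^{t-1}$.

**Assumption 1** *For some $\sigma>0$ and $\alpha\in(1,2]$, the noise $\boldsymbol\epsilon^t:=\boldsymbol g^t-\nabla f(\boldsymbol w^t)$ obeys*
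$$\mathbb E[\boldsymbol\epsilon^t\mid\mathcal F_t]=\boldsymbol 0,\qquad \mathbb E[\|\boldsymbol\epsilon^t\|^\alpha\mid\mathcal F_t]\le\sigma^\alpha\qquad\text{for all }t\ge0.$$

**Assumption 2** *The gradient of $f$ is $L$-Lipschitz for some $L>0$, and $f$ has a finite minimum.*

### 3.2 The Reliability Bound

**Theorem 1 (High-probability convergence)** *Suppose Assumptions 1 and 2 hold. Fix $\delta\in(0,1)$ and deterministic learning rates $\gamma_0,\dots,\gamma_{T-1}\in(0,1/L]$. With probability at least $1-\delta$,*
$$\Big(\sum_{t<T}\gamma_t\|\nabla f(\boldsymbol w^t)\|^2\Big)^{1/2}\le\sqrt{2\Delta_0}+\sigma\sqrt L\,\Big(\frac2\delta\sum_{t<T}\gamma_t^\alpha\Big)^{1/\alpha}.\tag{1}$$
*Put $G:=2\sqrt{\Delta/L}$ and $C_\alpha:=2^{7/2+2/\alpha}$. If $(\sum_{t<T}\gamma_t^\alpha)^{1/\alpha}\le\frac{G\delta^{1/\alpha}}{C_\alpha\sigma}$, then on the same event*
$$\frac{\sum_{t<T}\gamma_t\|\nabla f(\boldsymbol w^t)\|^2}{\sum_{t<T}\gamma_t}\le\frac{4\Delta}{\sum_{t<T}\gamma_t}.\tag{2}$$
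*For the constant learning rate $\gamma=\min\big\{\frac1L,\frac{G\delta^{1/\alpha}}{C_\alpha\sigma T^{1/\alpha}}\big\}$, this yields*
$$\frac1T\sum_{t<T}\|\nabla f(\boldsymbol w^t)\|^2\le\frac{4L\Delta}{T}+\frac{2C_\alpha\sigma\sqrt{L\Delta}}{\delta^{1/\alpha}T^{(\alpha-1)/\alpha}}.\tag{3}$$

Statements (2) and (3) are exactly the main theorem of Anonymous (2026). Inequality (1) is what our proof gives directly. It separates the noiseless bound $\sqrt{2\Delta_0}$ from the cost of the noise. The proof also shows that $C_\alpha$ can be lowered to $2^{2+1/\alpha}$.

## 4 A One-Dimensional Lower Bound for Deterministic Schedules

A single objective shows that the rate is sharp. It consists of a plateau joined smoothly to a parabola:
$$\phi(x):=\begin{cases}\frac14,&x\le-1,\\[2pt] \frac14-\frac12(x+1)^2,&-1\le x\le-\frac12,\\[2pt] \frac12x^2,&x\ge-\frac12.\end{cases}$$
On the three pieces, $\phi'$ equals $0$, $-(x+1)$ and $x$. Thus $\phi$ is $1$-smooth and nonconvex, with minimum $\phi(0)=0$. Write $\rho:=\delta^{-1/\alpha}T^{-(\alpha-1)/\alpha}$.

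**Theorem 2 (Lower bound for every deterministic schedule)** *Fix $\alpha\in(1,2]$, $T\ge1$, $\delta\in(0,1/8]$ and $\gamma_0,\dots,\gamma_{T-1}\in(0,1]$. There are a starting point with $\phi(x^0)\le\frac14$ and an oracle satisfying Assumption 1 with $\sigma=1$ for which SGD on $\phi$ obeys*
$$\mathbb P\Big(\frac1T\sum_{t<T}\phi'(x^t)^2\ge\frac{\min\{1,\rho\}}{128}\Big)\ge\delta.$$

This contains Theorem 2 of Anonymous (2026), which requires $T\ge8$ and $\delta<1/16$ and has a smaller constant.

**The Resulting Frontier.** Consider all problems satisfying Assumptions 1 and 2 with $L=1$, $\sigma\le1$ and $\Delta_0\le\frac12$. Following Anonymous (2026), let $\mathfrak R_\alpha(T,\delta)$ be the infimum of those $r$ for which one schedule in $(0,1]^T$ ensures $\mathbb P\big(\frac1T\sum_{t<T}\|\nabla f(\boldsymbol w^t)\|^2>r\big)\le\delta$ on all these problems.

**Corollary 1 (Reliability frontier)** *If $\delta\le1/16$ and $\rho\le1$, then $\rho/256\le\mathfrak R_\alpha(T,\delta)\le9\rho$.*

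## 5 Conclusion

The sharp high-probability rate of heavy-tailed SGD follows by summing a one-step inequality, as the bounded-variance rate does. The quantity to follow is the $\alpha$-th power of the overshoot of the square root of the energy. The matching lower bound already holds for one function of one variable.

## REFERENCES

Anonymous. Convergence and reliability limits of standard nonconvex SGD under heavy-tailed noise. Manuscript under double-blind review, 2026.

James A. Clarkson. Uniformly convex spaces. *Transactions of the American Mathematical Society*, 40(3):396–414, 1936.

Ilyas Fatkhullin, Florian Hübler, and Guanghui Lan. Can SGD handle heavy-tailed noise? *arXiv:2508.04860*, version of September 2026.

Saeed Ghadimi and Guanghui Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23(4):2341–2368, 2013.

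Ruinan Jin, Yingbin Liang, and Shaofeng Zou. Why Adam can beat SGD: Second-moment normalization yields sharper tails. *arXiv:2603.03099*, 2026.

Olav Kallenberg and Rafał Sztencel. Some dimension-free features of vector-valued martingales. *Probability Theory and Related Fields*, 88:215–247, 1991.

Zijian Liu. In-expectation convergence of stochastic gradient methods under heavy-tailed noise. *arXiv:2606.00520*, 2026.

Bengt von Bahr and Carl-Gustav Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics*, 36(1):299–303, 1965.

Wei Biao Wu. Ordinary nonconvex SGD under distance-dependent moments: Finite-horizon stationarity and Nagaev bounds. *arXiv:2609.30499*, 2026.

Jingzhao Zhang, Sai Praneeth Karimireddy, Andreas Veit, Seungyeon Kim, Sashank Reddi, Sanjiv Kumar, and Suvrit Sra. Why are adaptive methods good for attention models? *Advances in Neural Information Processing Systems*, 33:15383–15393, 2020.

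# Appendices

## A Proof of Theorem 1

Define $R_t\ge0$ and its overshoot $X_t$ by
$$R_t^2:=2L\big(f(\boldsymbol w^t)-\min f\big)+L\sum_{s<t}\gamma_s\|\nabla f(\boldsymbol w^s)\|^2,\qquad X_t:=(R_t-R_0)_+.$$

**One step.** Smoothness gives $f(\boldsymbol w^t+\boldsymbol y)\le f(\boldsymbol w^t)+\langle\nabla f(\boldsymbol w^t),\boldsymbol y\rangle+\frac L2\|\boldsymbol y\|^2$ for all $\boldsymbol y$. The choice $\boldsymbol y=-\nabla f(\boldsymbol w^t)/L$ shows that $\|\nabla f(\boldsymbol w^t)\|\le R_t$. The choice $\boldsymbol y=-\gamma_t\boldsymbol g^t$ gives
$$R_{t+1}^2\le R_t^2+2\langle\boldsymbol a,\boldsymbol z\rangle+\|\boldsymbol z\|^2,\qquad \boldsymbol a:=(1-L\gamma_t)\nabla f(\boldsymbol w^t),\quad \boldsymbol z:=-L\gamma_t\boldsymbol\epsilon^t,\tag{4}$$
after dropping the term $-L\gamma_t(1-L\gamma_t)\|\nabla f(\boldsymbol w^t)\|^2\le0$.

View $\mathbb R^d$ as the first $d$ coordinates of $\mathbb R^{d+1}$. Since $\|\boldsymbol a\|\le R_t$, we can write $\big(\boldsymbol a,\sqrt{R_t^2-\|\boldsymbol a\|^2}\big)=R_t\boldsymbol e$ with an $\mathcal F_t$-measurable unit vector $\boldsymbol e$ (any fixed one if $R_t=0$). Then (4) reads $R_{t+1}\le\|R_t\boldsymbol e+\boldsymbol z\|$. As $0\le R_t-X_t\le R_0$, the triangle inequality gives $R_{t+1}\le R_0+\|X_t\boldsymbol e+\boldsymbol z\|$, so
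$$X_{t+1}\le\|X_t\boldsymbol e+\boldsymbol z\|.\tag{5}$$
Since $X_0=0$, this shows in particular that every $X_t$ has a finite $\alpha$-th moment.

**The moment recursion.** The map $u\mapsto u^{\alpha/2}$ is concave and subadditive. By (5) and the parallelogram law,
$$X_{t+1}^\alpha+\|X_t\boldsymbol e-\boldsymbol z\|^\alpha\le2\big(X_t^2+\|\boldsymbol z\|^2\big)^{\alpha/2}\le2X_t^\alpha+2\|\boldsymbol z\|^\alpha.$$
Because $\mathbb E[\boldsymbol z\mid\mathcal F_t]=\boldsymbol 0$, conditional Jensen gives $\mathbb E\|X_t\boldsymbol e-\boldsymbol z\|^\alpha\ge\mathbb EX_t^\alpha$. Taking expectations, we obtain
$$\mathbb EX_{t+1}^\alpha\le\mathbb EX_t^\alpha+2(L\sigma\gamma_t)^\alpha.\tag{6}$$

**Conclusion.** Sum (6) and apply Markov's inequality to $X_T^\alpha$. With probability at least $1-\delta$,
$$\Big(L\sum_{t<T}\gamma_t\|\nabla f(\boldsymbol w^t)\|^2\Big)^{1/2}\le R_T\le R_0+X_T\le\sqrt{2L\Delta_0}+L\sigma\Big(\frac2\delta\sum_{t<T}\gamma_t^\alpha\Big)^{1/\alpha}.$$
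This is (1). Under the condition on the schedule, the right side of (1) is at most
$$\Big(\sqrt2+\frac{2^{1+1/\alpha}}{C_\alpha}\Big)\sqrt\Delta\le\Big(\sqrt2+\frac12\Big)\sqrt\Delta\le2\sqrt\Delta,$$
which gives (2). The stated constant learning rate meets that condition. Substituting $\frac1\gamma\le L+\frac{C_\alpha\sigma T^{1/\alpha}}{G\delta^{1/\alpha}}$ and $\frac{4\Delta}G=2\sqrt{L\Delta}$ into $\frac{4\Delta}{\gamma T}$ gives (3). $\qquad\blacksquare$

## B Proof of Theorem 2

Let $S:=\sum_{t<T}\phi'(x^t)^2$ and $A:=T\min\{1,\rho\}=\min\{T,(T/\delta)^{1/\alpha}\}$. We must arrange that $\mathbb P(S\ge A/128)\ge\delta$. Define
$$H_T:=0,\qquad H_s:=1+(1-\gamma_s)^2H_{s+1}\quad(0\le s<T).$$
On $[-\frac12,\infty)$, a noiseless step multiplies $x^t$ by $1-\gamma_t$ and stays in that half-line. So if $x^s\ge-\frac12$ and the noise vanishes from step $s$ on, then
$$S\ge\sum_{t=s}^{T-1}(x^t)^2=H_s\,(x^s)^2.\tag{7}$$

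**Case 1: some $H_s\ge A/2$.** Use exact gradients. The map $x^0\mapsto x^s$ is continuous and fixes the stationary points $-1$ and $0$. Hence some $x^0\in[-1,0]$ leads to $x^s=-\frac12$. This starting point has $\phi(x^0)\le\frac14$, and (7) gives $S\ge A/8$ with certainty.

**Case 2: every $H_s<A/2$.** The recursion implies $2\gamma_sH_{s+1}\ge1+H_{s+1}-H_s$. Summing over $s$,
$$2\sum_{s<T}\gamma_sH_{s+1}\ge T-H_0\ge T/2.$$
The numbers $b_s:=\gamma_s\sqrt{H_{s+1}}\ge\gamma_sH_{s+1}\sqrt{2/A}$ therefore have mean at least $(8A)^{-1/2}$. By Jensen's inequality,
$$W:=\sum_{s<T}b_s^\alpha\ge T(8A)^{-\alpha/2}.\tag{8}$$

Put $\pi_s:=4\delta b_s^\alpha/W$, so that $\sum_s\pi_s=4\delta\le\frac12$. Start at $x^0=0$ and use $g^s=\phi'(x^s)+\xi^s$ with independent noises. Here $\xi^s$ takes each of the values $\pm\pi_s^{-1/\alpha}$ with probability $\pi_s/2$ and is zero otherwise; if $\pi_s=0$, it is identically zero. Assumption 1 holds with $\sigma=1$.

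Consider the event that exactly one $\xi^s$ is nonzero and that it is negative. Its probability is
$$\sum_s\frac{\pi_s}2\prod_{j\ne s}(1-\pi_j)\ge2\delta(1-4\delta)\ge\delta.$$
On this event, the iterate rests at $0$ until that step $s$ and then jumps to $x^{s+1}=\gamma_s\pi_s^{-1/\alpha}>0$. By (7) and (8),
$$S\ge b_s^2\pi_s^{-2/\alpha}=\Big(\frac W{4\delta}\Big)^{2/\alpha}\ge\frac{(T/\delta)^{2/\alpha}}{4^{2/\alpha}\cdot8A}\ge\frac A{128}.\qquad\blacksquare$$

## C Proof of Corollary 1

Take the constant learning rate $\gamma=(\delta/T)^{1/\alpha}\le1$, for which $\gamma T=1/\rho$. On every problem in the class, the right side of (1) is at most $1+2^{1/\alpha}\le3$. Hence $\mathfrak R_\alpha(T,\delta)\le9\rho$.

For the other direction, fix any schedule and apply Theorem 2 with $2\delta$ in place of $\delta$. It gives a problem in the class whose average squared gradient is at least $2^{-1/\alpha}\rho/128\ge\rho/256$ with probability at least $2\delta>\delta$. Hence $\mathfrak R_\alpha(T,\delta)\ge\rho/256$. $\qquad\blacksquare$
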